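\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf Welfare-maximizing retrial rates for large rewards in a constant retrial queue with multiple vacations and $N$-policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the constant retrial queue with multiple vacations and the $N$-policy, an idle server searches for an orbiting customer at rate $\theta$ and goes on vacation when the system empties. We ask which $\theta$ maximizes social welfare when searching is free. We assume that the arrival rate $\lambda$ is below the service rate $\mu$ and that the fastest available search rate exceeds $\theta_c=\lambda^2/(\mu-\lambda)$, the stability boundary of the queue without balking. The normalized reward $\nu$ tends to infinity. In the observable case, suppose first that a planner sets the two balking thresholds and that the server's mean absence is $O(\nu)$. Then every optimal search rate is either exactly the fastest one or within $O(\sqrt{\log\nu/\nu})$ of $\theta_c$, and we locate the jump between the two. When the $N$-policy dominates the absence, the jump occurs at $N\sim4\sqrt{3\rho\nu}$, where $\rho=\lambda/\mu$. Suppose next that customers follow the equilibrium with an active server, that $N=o(\nu)$, and that the mean number $m$ of arrivals per vacation satisfies $\limsup m/\nu<1$. Then the same two rates appear as limits, but the jump occurs at $m\sim\rho\nu/\log\nu$. In the unobservable case, the fastest search is always socially optimal.
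\end{abstract}

\section{Introduction}
\label{sec:1}

The economic analysis of queues compares what self-interested customers do with what a social planner would have them do. Naor \cite{Naor} made this comparison for customers who see the queue before joining, and Edelson and Hildebrand \cite{EH} made it for customers who do not. Hassin and Haviv \cite{HH03} survey the many extensions. In most of them, a server who could work faster at no cost would be asked to do so.

This paper concerns the model of Wang, Liu and Zhao \cite{WLZ}. A customer who finds the server unavailable may enter an orbit. An idle server searches for the first customer of the orbit at rate $\theta$, and any new arrival interrupts the search and is served. When the system empties, the server takes vacations until one of them ends with at least $N$ customers waiting. In \cite{WLZ} the rate $\theta$ is given, and the balking thresholds are optimized numerically. But a server can always search more slowly than it is able to. We ask how fast it should search.

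As for strategic customers in related systems, Burnetas and Economou \cite{BE} treated setup times; Guo and Hassin \cite{GH} treated the $N$-policy and its positive externalities; Economou and Kanta \cite{EK} treated the constant retrial queue; and Wang, Zhang and Huang \cite{WZH}, Zhang \cite{Zhang}, and Sun and Wang \cite{SW} combined constant retrials with the $N$-policy, a single vacation and Bernoulli vacations, respectively. Regarding the choice of speed, Hassin and Haviv \cite{HH96} studied optimal retrial rates when each retrial has a cost; Cooper, Niu and Srinivasan \cite{CNS} examined when forced idleness shortens waits in polling systems; and Maglaras and Zeevi \cite{MZ} showed that heavy traffic can result from optimizing prices and capacity. The closest work is that of Baron, Economou and Manou \cite{BEM}. They showed that, in an $M/G/1$ queue with an orbit, delaying the retrieval of customers can raise equilibrium welfare. The idea that a slow search can be beneficial is theirs.

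In \cite{BEM} the delay corrects the incentives of customers who would otherwise join too often. The combination of retrials and vacations in \cite{WLZ} creates a different effect, which is present even when a planner makes the joining decisions. A customer in the orbit keeps the server from leaving, and during the search new arrivals are served at once. A slow search therefore postpones vacations. If the orbit never empties, the throughput is $\mu(\lambda+\theta)/(\lambda+\theta+\mu)$, which equals the arrival rate $\lambda$ at
\[
\theta_c=\frac{\lambda^2}{\mu-\lambda}.
\]
Thus $\theta_c$ is the slowest search rate that can carry the whole demand.

We fix $\rho=\lambda/\mu<1$ and a fastest available rate $\bar\theta>\theta_c$, and we let the normalized reward $\nu$ grow. Let $m$ be the mean number of arrivals in one vacation. Our results are as follows.
\begin{itemize}
\item Suppose that customers observe the system and follow the equilibrium with an active server, with $N=o(\nu)$ and $\limsup m/\nu<1$. The best search rate tends to $\bar\theta$ or to $\theta_c$ according as the limit of $m\log\nu/\nu$ is below or above $\rho$ (Theorem~\ref{t:eq}).
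\item Suppose that a planner sets the thresholds, with $N+m=O(\nu)$. The best rate is either exactly $\bar\theta$ or asymptotic to $\theta_c$. It jumps when $(N+m)/\sqrt{\rho\nu}$ crosses a constant that we characterize, and this constant is $4\sqrt3$ when $m=o(N)$. Far beyond the jump, slowing the search cuts the welfare loss from order $N+m$ to $O(\sqrt{\nu\log\nu})$, and we find the exact leading term (Theorem~\ref{t:so}).
\item If customers observe nothing, a slower search never raises the optimal social welfare (Theorem~\ref{t:un}). This holds for all parameter values.
\end{itemize}
To our knowledge, neither the optimality of the critical rate nor the two transitions has been reported before.

Section~\ref{sec:2} describes the model. Sections~\ref{sec:3} and~\ref{sec:4} treat the observable and unobservable cases. Section~\ref{sec:5} gives a numerical example, and Section~\ref{sec:6} concludes.

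\section{Model description}
\label{sec:2}

Customers arrive in a Poisson process of rate $\lambda$ at a single server with no waiting room. Service times, search times and vacations are independent and exponential, with rates $\mu$, $\theta$ and $\xi$. The state is $(i,n)$, where $n$ is the orbit length and $i=0,1,2$ means that the server is on vacation, busy or idle. In state $(2,n)$ an arrival leads to $(1,n)$, and a completed search leads to $(1,n-1)$. The orbit is served in order of arrival. A service completion in $(1,n)$ leads to $(2,n)$ if $n\ge1$, and to $(0,0)$ if $n=0$. The end of a vacation in $(0,n)$ leads to $(2,n)$ if $n\ge N$, where $N\ge1$, and to another vacation otherwise.

A served customer receives $R$ and pays $C$ per unit of time in the system, where $R>C/\mu$. There is no reneging. We use the dimensionless parameters
\[
\rho=\frac\lambda\mu,\qquad \nu=\lambda\Big(\frac RC-\frac1\mu\Big),\qquad m=\frac\lambda\xi,\qquad M=N+m,
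\]
\[
F=\frac{\lambda(\lambda+\theta)}{\mu\theta},\qquad
\tau=\frac{\lambda(\lambda+\theta+\mu)}{\mu\theta}=\frac F\rho+F-1,\qquad h(F)=\frac{F-1}{\tau}.
\]
Let $P_b$ be the long-run fraction of customers who balk, and let $I$ be the stationary orbit length. The social welfare per unit of time is
\begin{equation}\label{e:U}
U=\lambda(R-C/\mu)(1-P_b)-C\,EI=C(\nu-\ell),\qquad \ell=\nu P_b+EI .
\end{equation}
We call $\ell$ the \emph{loss}.

In Section~\ref{sec:3} we fix $\lambda<\mu$ and $\bar\theta>\theta_c$, and a constant search rate is chosen from $(0,\bar\theta]$. Since $F$ decreases in $\theta$ and equals $1$ at $\theta_c$, this amounts to choosing $F\in[F_0,\infty)$, where $F_0=F(\bar\theta)\in(\rho,1)$. We write losses as functions of $\theta$ or of $F$, as convenient. Note that $\tau\ge\rho$, that $\tau\le1/\rho$ when $F\le1$, and that $1+\tau=F(1+\rho)/\rho$. The function $h$ increases to $\rho/(1+\rho)$, and $h(F)\sim\rho(F-1)$ as $F\to1$.

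Limits are taken as $\nu\to\infty$, with $N$ and $m$ allowed to depend on $\nu$. The letter $c$ denotes a positive constant that may change from line to line. Such constants, and those in $O(\cdot)$, may depend on quantities held fixed, but not on $\nu$, $F$ or $n$. From now on the unit of time is $1/\lambda$.

\section{The observable case}
\label{sec:3}

As in \cite{WLZ}, customers who find the server idle always enter, and the others use two thresholds. Under the \emph{strategy} $(K,k)$, with integers $K\ge N$ and $k\ge0$, a customer joins in state $(0,n)$ if and only if $n<K$, and in state $(1,n)$ if and only if $n<k$.

A \emph{cycle} runs between successive entrances to $(0,0)$. Let $X$ be the number of arrivals in a cycle before the server returns. Then $X-N$ is geometric on $\{0,1,\dots\}$ with mean $m$, so $EX=M$. Define a random variable $Y$ by
\[
P(Y=n)=\frac{P(X>n)}M=\frac{\sigma^{(n-N+1)^+}}{M},\qquad n\ge0,\qquad \sigma=\frac m{m+1}.
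\]
Here $e^{-1/m}\le\sigma\le e^{-1/(m+1)}$. For $K\ge N$ we have
\begin{equation}\label{e:Y}
q:=P(Y\ge K)=\frac mM\sigma^{K-N},\qquad E[Y\mid Y\ge K]=K+m,\qquad EY=m+\frac{N(N-1)}{2M}\le M .
\end{equation}
Put $H_K=E[Y\mid Y<K]$. Since $P(Y=n)$ is nonincreasing, $H_K\le K/2$.

The mean time per cycle in state $(0,K)$ is $B=Mq$. For $0\le n<K$ the mean time in $(0,n)$ is $a_n=P(X>n)$, and we set $a_n=0$ for all other $n$. Let $j_n$ be the mean number of customers per cycle who join in state $(1,n)$, so that $j_n=0$ unless $0\le n<k$. Let $t_n$ be the mean time per cycle with orbit length $n$, not counting the state $(0,K)$. Let $T$ be the mean cycle length and $Q$ the mean number of balking customers per cycle. For a trial loss $\gamma$, put
\[
Z(\gamma)=T(\ell-\gamma),\qquad b=\gamma-\nu h(F).
\]
Thus $Z(\gamma)$ has the sign of $\ell-\gamma$. This is the usual linearization of a ratio \cite{Dink}.

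\begin{theorem}\label{t:cycle}
For every strategy $(K,k)$,
\begin{gather}
j_n=\rho a_n+(F-\rho)a_{n-1}+Fj_{n-1}\quad(0\le n<k),\qquad
t_n=(1+\rho)a_n+(\tau-\rho)a_{n-1}+\tau j_{n-1},\label{e:j}\\
T=B+(1+\tau)\sum a_n+\tau\sum j_n,\qquad Q=B+F\sum a_n+(F-1)\sum j_n,\label{e:TQ}\\
Z(\gamma)=(\nu+K-\gamma)B+\sum a_n\big[F\nu+(1+\tau)(n-\gamma)+\tau-\rho\big]+\tau\sum j_n(n+1-b).\label{e:Z1}
\end{gather}
With
\[
u_n=\sum_{i=n}^{k-1}F^{i-n}(b-i-1),\qquad w_n=\tau(b-n-1)+\rho+\tau\big(\rho u_n+(F-\rho)u_{n+1}\big),
\]
we also have
\begin{equation}\label{e:Z2}
Z(\gamma)/M=\nu+EY-\gamma-E[w_Y;Y<K]-mq .
\end{equation}
If $F<1$, put $\varepsilon=1-F$ and
\[
\kappa=1+\frac\tau\varepsilon=\frac F{\rho\varepsilon},\qquad A=A(F)=\frac1\varepsilon-\frac\rho F-\rho,
\]
\[
v_n=\sum_{i\ge\max(n,k)}F^{i-n}(i+1-b),\qquad r_n=\tau\big(\rho v_n+(F-\rho)v_{n+1}\big).
\]
Then $w_n=w_n^\infty+r_n$, where $w_n^\infty=\nu+n-\gamma-\kappa(n+A-\gamma)$, and
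\begin{equation}\label{e:Z3}
Z(\gamma)/M=q(\nu+K-\gamma)+\kappa(1-q)(H_K+A-\gamma)-E[r_Y;Y<K].
\end{equation}
\end{theorem}

\begin{proof}
In a cycle the orbit moves from $n$ to $n-1$ as often as from $n-1$ to $n$. The mean search time is $F/\rho-1$, so the mean time in $(2,n)$ is $(F/\rho-1)(a_{n-1}+j_{n-1})$. Let $f_n$ be the mean time in $(1,n)$. The same balance for the total number of customers, between $n$ and $n+1$, gives
\[
f_n/\rho=a_n+(F/\rho-1)(a_{n-1}+j_{n-1})+j_{n-1}.
\]
Since $j_n=f_n$ for $n<k$, this yields \eqref{e:j}. Next, $T=B+\sum t_n$ and $Q=B+\sum(f_n-j_n)$, which is \eqref{e:TQ}. By the renewal-reward theorem, $T\ell=\nu Q+KB+\sum nt_n$, and \eqref{e:Z1} follows.

Solving the recursion gives $j_n=\sum_{i\le n}F^{n-i}(\rho a_i+(F-\rho)a_{i-1})$ for $n<k$. Hence
\[
\sum j_n(b-n-1)=\sum a_n\big(\rho u_n+(F-\rho)u_{n+1}\big).
\]
The last two terms of \eqref{e:Z1} therefore add up to $\sum a_n(\nu+n-\gamma-w_n)$. With \eqref{e:Y} this proves \eqref{e:Z2}. If $F<1$, summing the full series gives $u_n=(b-n-1)/\varepsilon-F/\varepsilon^2+v_n$. Substituting this and $b=\gamma+\nu\varepsilon/\tau$ into $w_n$ gives $w_n=w_n^\infty+r_n$, and then \eqref{e:Z3}.
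\end{proof}

We shall use that $0<A\le1/\varepsilon$ and $A'\ge1$ on $[F_0,1)$, and that
\begin{equation}\label{e:A}
A(F)-A(F_0)\ge\frac1\varepsilon-\frac1{1-F_0}\ge\frac{F-F_0}{\varepsilon}.
\end{equation}

\subsection{Equilibrium}

By \cite[Theorem 3.1]{WLZ}, the mean remaining sojourn time of the $n$th customer in the orbit is $n\tau$ if the server is idle and $n\tau+\rho$ if it is busy. For a customer who takes position $n$ during a vacation it is therefore $(N-n)^++m+n\tau$, provided that later arrivals fill the first $N$ positions. A customer joins when the mean sojourn time is at most $\lambda R/C=\nu+\rho$. This gives the thresholds of \cite{WLZ},
\begin{equation}\label{e:Ke}
K=\Big\lfloor\frac{\nu+\rho-m}\tau\Big\rfloor,\qquad k=\Big\lfloor\frac\nu\tau\Big\rfloor .
\end{equation}
They form an equilibrium with an active server exactly when
\begin{equation}\label{e:active}
m+\max\{N-1+\tau,\,N\tau\}\le\nu+\rho .
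\end{equation}
If \eqref{e:active} holds, we select this equilibrium and denote its loss by $\ell^e$. Otherwise one of the first $N$ positions is never taken, nobody is served, and we set $\ell^e=\nu$.

The function $\ell^e$ has jumps, so its infimum need not be attained. We call rates $\theta_\nu$ \emph{asymptotically optimal} if $\ell^e(\theta_\nu)\le\inf_{0<\theta\le\bar\theta}\ell^e(\theta)+o(1)$.

\begin{theorem}\label{t:eq}
Let $\lambda<\mu$ and $\bar\theta>\theta_c$ be fixed. Suppose that $N=o(\nu)$, $\limsup m/\nu<1$ and $m\log\nu/\nu\to y\in[0,\infty]$. Let $\theta_\nu$ be asymptotically optimal.
\begin{enumerate}
\item[(i)] If $y<\rho$, then $\theta_\nu\to\bar\theta$.
\item[(ii)] If $y>\rho$, then $\theta_\nu\to\theta_c$, and $\theta_\nu>\theta_c$ for large $\nu$. Moreover,
$\ell^e(\bar\theta)-\ell^e(\theta_\nu)\ge\nu^{1-\rho/y-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
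We first show that
\begin{equation}\label{e:unst}
\ell^e(F)>\rho\nu/2\qquad\text{for all }F\ge1 .
\end{equation}
We may assume \eqref{e:active}. Take $\gamma=\rho\nu/2$ in \eqref{e:Z1}. The first term is positive. Each bracket in the second term is at least $F\nu-(1+\tau)\gamma=F\nu(1-\rho)/2>0$. By \eqref{e:j}, $j_n$ is nondecreasing for $0\le n<k$. Chebyshev's sum inequality then bounds the last sum from below by $(\frac{k+1}2-b)\sum j_n$, and
\[
\frac{k+1}2-b\ge\frac\nu{2\tau}\big(1-\rho\tau+2(F-1)\big)=\frac{\nu(1-\rho)(F-1)}{2\tau}\ge0 .
\]
Hence $Z(\gamma)>0$, which is \eqref{e:unst}.

For $F\le1$ and large $\nu$, condition \eqref{e:active} holds and both thresholds lie between $c\nu$ and $O(\nu)$. Consequently $\ell^e=O(\nu)$ and, by \eqref{e:Y}, $1-q\ge c$. For $F<1$ we have $v_n=F^{(k-n)^+}(\max(n,k)+1/\varepsilon-b)/\varepsilon$. Therefore
\begin{equation}\label{e:r}
|r_n|=O\big(\kappa\nu F^{(k-n)^+}\big)\qquad\text{for } n<K,\quad \varepsilon\ge1/\nu,\quad \gamma=O(\nu).
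\end{equation}

(i) Here $M=o(\nu)$, and $K,k\ge(\rho-o(1))\nu$ for $F\le1$. Fix $y_1\in(y,\rho)$. Then
\[
P(Y\ge y_1\nu)\le\exp\Big(-\frac{y_1\nu-N}{m+1}\Big)=o(1/\nu).
\]
In particular $\nu q=o(1)$. Use $EY=(1-q)H_K+q(K+m)$ in \eqref{e:Z3}, and split the expectation of \eqref{e:r} at $Y=y_1\nu$. Uniformly for $\varepsilon\ge1/\nu$ and $0\le\gamma\le\nu$, we get
\begin{equation}\label{e:i}
\frac{Z(\gamma)}{\kappa M}=EY+A(F)-\gamma+o(1)+O\big(\nu e^{-c\varepsilon\nu}\big).
\end{equation}
Thus $\ell^e(F_0)=EY+A(F_0)+o(1)$. Fix $\eta>0$ and take $\gamma=EY+A(F_0)+\eta/4=o(\nu)$. It suffices to show that, for large $\nu$, $\ell^e(F)>\gamma$ for all $F\ge F_0+\eta$. For $F\ge1$ this follows from \eqref{e:unst}.

Choose $D\ge1$ so large that the last term of \eqref{e:i} is at most $\eta/(2\varepsilon)$ in absolute value whenever $\varepsilon\nu\ge D$. For these $F$, \eqref{e:A} and \eqref{e:i} give $Z(\gamma)>0$.

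It remains to consider $0<\varepsilon\nu<D$. Then $b=o(\nu)$, and the first two terms of \eqref{e:Z1} are positive. By \eqref{e:j}, $j_n\ge F^kj_i\ge cj_i$ for $i\le n<k$. Let $J=\max_{n\le b}j_n$. In the last sum of \eqref{e:Z1}, the negative terms total at least $-b^2J$, while the terms with $k/2\le n<k$ total at least $c\nu^2J$. So again $Z(\gamma)>0$.

(ii) Now $m\ge c\nu/\log\nu$, so $k-K\ge c\nu/\log\nu$ for $F\le1$. If $\varepsilon\ge\nu^{-1/2}$, then \eqref{e:r} gives $E[|r_Y|;Y<K]=o(\kappa)$. Solving $Z(\ell^e)=0$ in \eqref{e:Z3}, we obtain
\begin{equation}\label{e:ii}
\ell^e=H_K+A+\frac{q(\nu+K-H_K-A)}{q+\kappa(1-q)}+o(1)
\end{equation}
uniformly for $\varepsilon\ge\nu^{-1/2}$. The fraction is nonnegative, and it is $O(\varepsilon\nu q)$ because $\kappa\ge1/\varepsilon$.

Let $K_c,q_c,H_c$ be the values of $K,q,H_K$ at $F=1$, and put $G=\nu q_c$. By \eqref{e:Y},
\[
\nu\ge G\ge\nu\,\frac mM\,e^{-K_c/m}\ge\nu^{1-\rho/y-o(1)} .
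\]
For $F<1$ we have $K\ge K_c$ and $(1-q)(H_K-H_c)=E[Y-H_c;K_c\le Y<K]$. Since $H_c\le K_c/2$,
\begin{equation}\label{e:H}
c\nu(q_c-q)\le H_K-H_c=O\big(\nu(q_c-q)\big).
\end{equation}

Take first $\varepsilon=G^{-1/2}$. Then $K-K_c=O(\varepsilon\nu)=o(m)$, so $q=q_c\sigma^{K-K_c}=(1-o(1))q_c$. By \eqref{e:ii} and \eqref{e:H},
\begin{equation}\label{e:best}
\inf_F\ell^e(F)\le H_c+o(G).
\end{equation}
Next fix $\eta>0$. If $\varepsilon\ge\eta$, then $K-K_c\ge c\nu$, so $q\le(1-c)q_c$ and $\ell^e\ge H_c+cG$. Finally, $H_c\le\min\{M,K_c/2\}\le\rho\nu/2-c\nu$; use the bound $M$ if $m\le\rho\nu/4$, and $K_c/2$ otherwise. By \eqref{e:unst}, $\ell^e\ge H_c+cG$ for $F\ge1$ as well. Comparison with \eqref{e:best} shows that $1-\eta<F(\theta_\nu)<1$ for large $\nu$. Taking $\eta=1-F_0$ also gives $\ell^e(\bar\theta)-\ell^e(\theta_\nu)\ge cG$.
\end{proof}

\begin{remark}
The gain can be almost the whole welfare. Let $N=o(\nu)$ and $m/\nu\to\omega\in(0,1)$. By \eqref{e:best}, the best search rate retains at least the fraction $1-\rho(1-\omega)/2-o(1)$ of the ideal welfare $C\nu$. At $F_0$, \eqref{e:ii} and $1-q\le K/M$ bound this fraction from above by $\kappa(1-\omega)/(\tau\omega)+o(1)$. As $\omega\uparrow1$, the first bound tends to $1$ and the second to $0$.
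\end{remark}

\subsection{Social optimization}

Let $\ell^*(F)$ be the infimum of the loss over all strategies $(K,k)$. We first solve this problem exactly for each search rate. In this subsection $w_n$ and $r_n$ are formed from
\begin{equation}\label{e:uv}
u_n=\sum_{i\ge0}F^i(b-n-1-i)^+,\qquad v_n=\sum_{i\ge0}F^i(n+1+i-b)^+ ,
\end{equation}
which correspond to $k=\lfloor b\rfloor^+$; as before, $v_n$ is used only when $F<1$. Put $\hat w_n=w_n$ for $n<N$, and $\hat w_n=\max\{w_n,m\}$ for $n\ge N$.

\begin{theorem}\label{t:root}
The function
\begin{equation}\label{e:Zs}
Z^*(\gamma)=M\big(\nu+EY-\gamma-E\hat w_Y\big)
\end{equation}
is strictly decreasing, and its unique zero is $\ell^*(F)$. At $\gamma=\ell^*(F)$, the thresholds $k=\lfloor b\rfloor^+$ and $K=\min\{n\ge N:w_n\le m\}$ are optimal, and every optimal $k$ satisfies $|k-b^+|\le1$. The function $\ell^*$ is continuous.
\end{theorem}

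\begin{proof}
Fix $\gamma$ and $K$. For $n<k$ the numbers $j_n$ are positive and do not depend on $k$. So \eqref{e:Z1} is minimized at $k=\lfloor b\rfloor^+$, and only at values within $1$ of $b^+$. For this $k$, the sequence $w_n$ decreases to $-\infty$. Hence \eqref{e:Z2} is minimized at the stated $K$, with minimum $Z^*(\gamma)/M$.

Thus $Z^*$ is a finite-valued minimum of affine functions with slopes $-T\le-M$. It is therefore continuous and strictly decreasing, and it has a zero. At that zero every strategy has $\ell\ge\gamma$, with equality exactly for the minimizers. Continuity of $\ell^*$ follows from the joint continuity of \eqref{e:Zs} in $(F,\gamma)$.
\end{proof}

\begin{lemma}\label{l:low}
Every strategy satisfies $\ell\ge\nu h(F)$. If $F\le1$, then $\ell+1\ge c\min\{\nu,M,(\nu M)^{1/3}\}$. If $F=F_0$, then $\ell+1\ge c\min\{\nu,M\}$.
\end{lemma}

\begin{proof}
Since $F/(1+\tau)=\rho/(1+\rho)>h(F)$, \eqref{e:TQ} gives $P_b=Q/T\ge h(F)$. This is the first claim.

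Now let $F\le1$; we may assume $\ell\le\nu/4$. Then $B/T\le P_b\le1/4$, and $P(I>2\ell)\le1/2$ by Markov's inequality. So $T\le4\sum_{n\le2\ell}t_n$. By \eqref{e:j}, $j_n\le\min\{n+1,1/\varepsilon\}$, where $1/0=\infty$. Hence
\[
T=O\big((\ell+1)\min\{\ell+1,1/\varepsilon\}\big).
\]
As $T\ge M$, the claim for $F_0$ follows. In general, \eqref{e:TQ} and $B+\sum a_n=M$ give $Q\ge\rho M-\varepsilon T/\rho$. If $\varepsilon T\ge\rho^2M/2$, then $\ell+1\ge cM$. Otherwise $Q\ge\rho M/2$, and $\rho\nu M/2\le\ell T=O((\ell+1)^3)$.
\end{proof}

We next define the constant at which the optimal rate jumps. For $p\in[0,1]$, let $Y_p$ have density $1$ on $[0,p]$ and density $e^{-(z-p)/(1-p)}$ at $z>p$; in particular $Y_1$ is uniform on $[0,1]$. If $M\to\infty$ and $N/M\to p$, then $Y/M$ converges to $Y_p$ in distribution, and $EY/M\to EY_p=1-p+p^2/2$. For $d\in\mathbb R$, put
\[
\varphi_d(z)=\int_0^{z^+}e^{dt}(z-t)\,\mathrm dt,\qquad \Phi(d,\beta)=E\varphi_d(\beta-Y_p),
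\]
and define $x_c(p)$ by
\begin{equation}\label{e:xc}
x_c(p)^{-2}=\sup\big\{\Phi(d,\beta):\ d\in\mathbb R,\ \beta>0,\ \beta+d\,\Phi(d,\beta)\le EY_p\big\}.
\end{equation}
For $x\ge0$ and $\delta\in\mathbb R$, let $\Gamma_x(\delta)$ be the unique solution $g$ of
\begin{equation}\label{e:Gamma}
E\varphi_\delta(g-\delta-xY_p)=1 .
\end{equation}

\begin{lemma}\label{l:xc}
We have $1\le x_c(p)<\infty$ and $x_c(1)=4\sqrt3$. If $x<x_c(p)$, then $\Gamma_x(\delta)>xEY_p$ for every $\delta$. If $x>x_c(p)$, then $\Gamma_x(\delta)<xEY_p$ for some $\delta$.
\end{lemma}

\begin{proof}
Write $\Psi(d,\beta)=\beta+d\,\Phi(d,\beta)$, and call $(d,\beta)$ \emph{feasible} if $\beta>0$ and $\Psi\le EY_p$. The function $\varphi_d$ is convex and satisfies $1+d\varphi_d'(z)=e^{dz^+}$ and $d\varphi_d(z)=\varphi_d'(z)-z^+$. By the first identity, $\Psi$ is strictly increasing in $\beta$. For $\beta>0$ so is $\Phi$, which runs from $0$ to $\infty$.

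The pair $(0,EY_p)$ is feasible, so $x_c(p)<\infty$. To prove $x_c(p)\ge1$, let $(d,\beta)$ be feasible. If $d\ge1$, then $\Phi\le EY_p\le1$. If $0\le d\le1$, then $\beta\le1$ and $\Phi\le\varphi_1(1)<1$. If $d<0$, the second identity turns feasibility into $E\varphi_d'(\beta-Y_p)\le E(Y_p-\beta)^+$. The right side is at most $e^{-\beta}$, because the hazard rate of $Y_p$ is at least $1$. Convexity then gives $\Phi\le\beta e^{-\beta}<1$.

For $x>0$, rescaling \eqref{e:Gamma} gives $\Gamma_x(\delta)=x\Psi(d,\beta)$, where $d=\delta x$ and $\beta$ solves $\Phi(d,\beta)=x^{-2}$. If $x<x_c(p)$, this pair cannot be feasible, so $\Gamma_x(\delta)>xEY_p$. If $x>x_c(p)$, some feasible pair has $\Phi>x^{-2}$. Lowering $\beta$ until $\Phi=x^{-2}$ gives $\Psi<EY_p$. For $x=0$ we have $\Gamma_0(\delta)=\beta+\delta\varphi_\delta(\beta)=\varphi_\delta'(\beta)>0$, where $\varphi_\delta(\beta)=1$.

Finally let $p=1$. The pair $(0,\frac12)$ gives $\Phi=1/48$. Suppose that a feasible pair had $\Phi>1/48$. Lowering its second coordinate until $\Phi=1/48$ would bring that coordinate below $\frac12-\frac d{48}$, so we would have $\Phi(d,\frac12-\frac d{48})>1/48$. It is thus enough to prove
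\[
\Phi(d,\beta)\le1/48\qquad\text{for }\beta>0,\ d=24(1-2\beta).
\]
If $\beta\ge1$, then $d<0$ and $\varphi_d(z)\le z^+/|d|$, so $\Phi\le(\beta-\frac12)/|d|=1/48$. If $\beta\le1$, put $z=2\beta$. Then $48\Phi=z^3\psi(12z(1-z))$, where
\[
\psi(t)=3\int_0^1e^{tu}(1-u)^2\,\mathrm du=\sum_{i\ge0}\frac{6t^i}{(i+3)!}.
\]
For $0\le t<4$ the series gives $\psi(t)\le(1-t/4)^{-1}$. Hence $48\Phi\le z^3/(z^3+(1-z)^3)\le1$ when $z\le1$. For $1\le z\le2$, put $t=12z(z-1)$. The required inequality becomes
\[
3\int_0^tu^2e^u\,\mathrm du\le t^3e^tz^{-3}.
\]
Both sides vanish at $t=0$. Their derivatives in $t$ are $3t^2e^t$ and $3t^2e^tz^{-2}\big(\frac1{2z-1}+4z-4\big)$. The second is at least the first if $(2z-1)(2-z)^2\le1$, and this is the arithmetic--geometric mean inequality.
\end{proof}

The main result concerns the planner who chooses the search rate together with the thresholds.

\begin{theorem}\label{t:so}
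Let $\lambda<\mu$ and $\bar\theta>\theta_c$ be fixed, and put $s=\sqrt{\rho\nu}$. Suppose that $M=O(\nu)$, $M/s\to x\in[0,\infty]$ and $N/M\to p$. For large $\nu$, $\ell^*$ attains its minimum on $(0,\bar\theta]$, and every minimizer $\theta^*$ satisfies the following.
\begin{enumerate}
\item[(i)] If $x<x_c(p)$, then $\theta^*=\bar\theta$ for large $\nu$.
\item[(ii)] If $x=x_c(p)$, then $\theta^*=\bar\theta$ or $\theta^*=\theta_c+O(1/s)$.
\item[(iii)] If $x_c(p)<x<\infty$, then $\theta^*=\theta_c+O(1/s)$ and $\limsup\ell^*(\theta^*)/\ell^*(\bar\theta)<1$.
\item[(iv)] If $x=\infty$, put $L=\log(M/s)$ and let $k^*$ be an optimal busy-state threshold at $\theta^*$. Then
\[
F(\theta^*)-1\sim\frac{\sqrt L}s,\qquad k^*\sim s\sqrt L,\qquad \ell^*(\theta^*)\sim2s\sqrt L,
\]
whereas $cM\le\ell^*(\bar\theta)\le M+O(1)$.
\end{enumerate}
Consequently, along any sequence with $M=O(\nu)$, every optimal rate is either $\bar\theta$ or $\theta_c+O(\sqrt{\log\nu/\nu})$.
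\end{theorem}

\begin{proof}
In each case we shall exhibit a rate with $\ell^*=o(\nu)$. A minimizer then exists, because $\ell^*$ is continuous and $\ell^*(F)\ge\nu h(F)$. For $F<1$, \eqref{e:Zs} can be written as
\begin{equation}\label{e:Delta}
\frac{Z^*(\gamma)}{\kappa M}=EY+A(F)-\gamma-\Delta,\qquad \Delta=\frac{E[\hat w_Y-w_Y^\infty]}\kappa\ge0 .
\end{equation}
Here $\hat w_n-w_n^\infty$ equals $r_n\ge0$ for $n<N$, and $\max\{r_n,m-w_n^\infty\}$ for $n\ge N$. In particular,
\begin{equation}\label{e:g0}
0\le\gamma_0:=\ell^*(F_0)\le EY+A(F_0).
\end{equation}

\emph{Case 1: $x<\infty$.} Now $M=O(s)$ and $\gamma_0=O(s)$. We first prove that, for some constant $D$ and all large $\nu$,
\begin{equation}\label{e:gap}
\ell^*(F)>\gamma_0\qquad\text{whenever }F>F_0\text{ and }|F-1|\ge D/s .
\end{equation}
For $F>1$ this follows from $\ell^*\ge\nu h(F)$. For $F<1$ we show that \eqref{e:Delta} is positive at $\gamma=\gamma_0$. Let $F_1=(1+F_0)/2$.

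On $[F_0,F_1]$, both $b$ and $\partial b/\partial F$ are $O(\nu)$, and $b\ge2c_1\nu$ for some $c_1>0$. As a function of $F$, $(\hat w_n-w_n^\infty)/\kappa$ is bounded by $O(\nu+n)$ and is Lipschitz with constant $O(\nu+n)$. If $n\le c_1\nu$, then $w_n\ge\tau(b-n-1)>m$, so this function equals $r_n/\kappa$. Only indices $i\ge c_1\nu-2$ then contribute to $v_n$ and $v_{n+1}$ in \eqref{e:uv}, and both bounds improve to $O(e^{-c\nu})$. Also $E[\nu+Y;Y>c_1\nu]\to0$, by \eqref{e:Y} and $M=O(\sqrt\nu)$. Therefore $\Delta$ and its Lipschitz constant on $[F_0,F_1]$ are $o(1)$. Since $A'\ge1$, the expression \eqref{e:Delta} is strictly increasing on this interval. It vanishes at $F_0$, so it is positive on $(F_0,F_1]$. We have also shown that $\gamma_0=EY+A(F_0)+o(1)$, and hence
\begin{equation}\label{e:g0lim}
\gamma_0/s\to xEY_p .
\end{equation}

Next let $F_1\le F\le1-1/s$. By \eqref{e:A} and \eqref{e:g0}, the expression \eqref{e:Delta} is at least $1/(2\varepsilon)-\Delta$. Let $V$ be independent of $Y$ with $P(V=i)=\varepsilon F^i$ for $i\ge0$. Then
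\[
r_n\le\frac\tau\varepsilon E(n+2+V-b)^+,\qquad \hat w_n-w_n\le(m-w_n)^+\le\tau\,(n+1+m/\rho-b)^+ .
\]
Put $W=Y+V+2+m/\rho$. We have $EW^3=O(s^3)$, $b\ge\varepsilon\nu/\tau\ge\varepsilon s^2$ and $\kappa\ge\tau/\varepsilon$. Therefore
\[
\Delta\le2E(W-b)^+\le\frac{2EW^3}{b^2}=O\Big(\frac1{\varepsilon^2s}\Big).
\]
This is less than $1/(2\varepsilon)$ when $\varepsilon\ge D/s$ and $D$ is large, which proves \eqref{e:gap}.

We turn to the remaining window. Let $s(F-1)\to\delta$, and take $\gamma=gs$ with $g$ fixed. Then $b/s\to g-\delta$ and $\tau Fs^2/\nu\to1$. The first sum in \eqref{e:uv} is a Riemann sum, so uniformly in $n\ge0$,
\[
u_n/s^2=\varphi_\delta(g-\delta-n/s)+o(1).
\]
Moreover, $\hat w_n$ differs from $\tau(\rho u_n+(F-\rho)u_{n+1})$ by at most $\tau|b-n-1|+\rho+m$. At $n=Y$ this bound has mean $O(s)=o(\nu)$. As $Y/s$ converges in distribution to $xY_p$, we obtain
\[
\frac{Z^*(gs)}{M\nu}\to1-E\varphi_\delta(g-\delta-xY_p).
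\]
The limit is positive for $g<\Gamma_x(\delta)$ and negative for $g>\Gamma_x(\delta)$. Thus
\begin{equation}\label{e:win}
s(F-1)\to\delta\quad\Longrightarrow\quad\ell^*(F)/s\to\Gamma_x(\delta).
\end{equation}

By \eqref{e:gap}, either $\theta^*=\bar\theta$ or $|F(\theta^*)-1|<D/s$. This gives (ii). Suppose that $x<x_c(p)$ and that the second alternative occurs along a sequence $\nu\to\infty$. Pass to a subsequence on which $s(F(\theta^*)-1)\to\delta$. Then \eqref{e:g0lim} and \eqref{e:win} give $\Gamma_x(\delta)\le xEY_p$, contrary to Lemma~\ref{l:xc}. This proves (i). If $x>x_c(p)$, Lemma~\ref{l:xc} supplies $\delta$ with $\lim\ell^*(1+\delta/s)/\gamma_0<1$. So $\bar\theta$ is not optimal, and (iii) follows.

\emph{Case 2: $x=\infty$.} Now $L\to\infty$ and $L=O(\log\nu)$. The bounds on $\ell^*(\bar\theta)$ follow from Lemma~\ref{l:low} and \eqref{e:g0}. Fix $\eta>0$, and take
\[
F=1+\sqrt L/s,\qquad b=(1+\eta)s\sqrt L,\qquad \gamma=b+\nu h(F)=(2+\eta+o(1))s\sqrt L .
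\]
For $n\le s$, the terms with $b-4s\le i\le b-3s$ in \eqref{e:uv} give
\[
u_n\ge(s-1)sF^{b-4s}=s^2e^{(1+\eta+o(1))L}.
\]
Since $M/s\to\infty$, we have $P(X>s)\to1$, so $P(Y\le s)\ge(1-o(1))e^{-L}$. Hence $Eu_Y/\nu\to\infty$. Also $\hat w_n\ge\rho\tau u_n-\tau(n+1)$ and $EY=O(\nu)$. It follows that $Z^*(\gamma)<0$ for large $\nu$. As $\eta$ is arbitrary,
\begin{equation}\label{e:up}
\ell^*(\theta^*)\le(2+o(1))s\sqrt L .
\end{equation}

Now put $F=F(\theta^*)$ and $\gamma=\ell^*(\theta^*)$. The right side of \eqref{e:up} is negligible compared with each of $\nu$, $M=se^L$ and $(\nu M)^{1/3}=\rho^{-1/3}se^{L/3}$. By Lemma~\ref{l:low}, therefore, $F>1$ for large $\nu$, $F\to1$, and $0\le b\le\gamma$. The equation $Z^*(\gamma)=0$ gives
\[
\nu+EY-\gamma=E\hat w_Y\le\tau b+\rho+\tau F\,Eu_Y+m .
\]
Since $EY\ge m$, this forces $Eu_Y\ge c\nu$. On the other hand, $Eu_Y\le M^{-1}\sum_nu_n\le b^3F^b/M$. So $b^3F^b\ge cs^3e^L$, and because $b\le3s\sqrt L$,
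\[
b(F-1)\ge b\log F\ge L-O(\log L).
\]
Thus the two nonnegative numbers $b$ and $\nu h(F)\sim s^2(F-1)$ have product at least $(1-o(1))s^2L$. Their sum is $\gamma$, which is at most $(2+o(1))s\sqrt L$. Both must therefore be asymptotic to $s\sqrt L$. Together with $|k^*-b|\le1$, this proves (iv).

The last assertion follows because every sequence has a subsequence along which $M/s$ and $N/M$ converge in $[0,\infty]$.
\end{proof}

\begin{remark}
When $m=o(N)$, the jump occurs at $N\sim4\sqrt3\,\lambda\sqrt{R/(\mu C)}$. To first order, neither this location nor that in Theorem~\ref{t:eq} depends on $\bar\theta$. The two optima approach $\theta_c$ from opposite sides. In Theorem~\ref{t:eq}(ii) the queue would remain stable if everybody joined, whereas in Theorem~\ref{t:so}(iv) the planner makes it slightly unstable.
\end{remark}

\begin{remark}
Suppose that $M=o(\nu)$ in Theorem~\ref{t:so}(iii) or (iv). Since $w_n\le0$ for $n\ge b$, the thresholds of Theorem~\ref{t:root} are at most $\max\{N,b+1\}=o(\nu)$. Every admitted customer then expects a positive net benefit for large $\nu$. The planner only has to limit the length of the orbit, and need not compel anyone to join.
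\end{remark}

\section{The unobservable case}
\label{sec:4}

Now customers see neither the server nor the orbit, and they join at a common rate $\bar\lambda\in[0,\lambda]$. The planner chooses $\bar\lambda$ among the rates for which the system is stable, and $\bar\lambda=0$ gives zero welfare.

\begin{theorem}\label{t:un}
For all $\lambda,\mu,\xi,N,R$ and $C$, the optimal social welfare in the unobservable case is nondecreasing in $\theta$.
\end{theorem}

\begin{proof}
Fix $\bar\lambda>0$, and form $\rho,m,F,Y$ and $A$ with $\bar\lambda$ in place of $\lambda$. The balance relations \eqref{e:j}, with $K=k=\infty$, have a summable solution exactly when $F<1$, so this is the stability condition. Under it all sums in the proof of Theorem~\ref{t:cycle} converge, and \eqref{e:Z3} holds with $q=0$ and $r_n=0$. Hence
\begin{equation}\label{e:dec}
EI=EY+A(F).
\end{equation}
Raising $\theta$ lowers $F$. It therefore preserves stability, lowers $A(F)$, and leaves $EY$ unchanged. So the welfare $\bar\lambda(R-C/\mu)-C\,EI$ increases for each stable $\bar\lambda>0$.
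\end{proof}

Formula \eqref{e:dec} is a decomposition of the type found by Fuhrmann and Cooper \cite{FC}. It differs from the mean orbit length displayed in \cite[Section 4]{WLZ}, which stays finite at $F=1$ and which we do not use. It also shows why thresholds matter. Without them, making vacations rarer does not reduce the term $EY$, because the backlog left by each vacation takes correspondingly longer to clear.

\section{Numerical results}
\label{sec:5}

The benefit of a slow search is already visible at moderate rewards. Take $\mu=3$, $\xi=0.1$, $N=6$, $R=20$, $C=1$ and $\bar\theta=5$, all of which are values used in the experiments of \cite{WLZ}, and let $\lambda=1$. Then $\theta_c=0.5$. Table~\ref{tab} lists the welfare obtained from Theorem~\ref{t:cycle}, equation \eqref{e:Ke} and Theorem~\ref{t:root}.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{Equilibrium}&\multicolumn{2}{c}{Social optimum}\\
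$\theta$&$F$&$(K,k)$&$U$&$(K,k)$&$U$\\
\midrule
$5$&$2/5$&$(16,32)$&$9.04$&$(20,30)$&$9.12$\\
$1$&$2/3$&$(6,11)$&$10.45$&$(9,12)$&$10.86$\\
$0.5$&$1$&inactive&$0$&$(6,7)$&$11.83$\\
\bottomrule
\end{tabular}
\caption{Thresholds and social welfare at three search rates.}
\label{tab}
\end{table}

1. Searching ten times more slowly raises the planner's welfare by about $30\%$.

2. Selfish customers obtain more at $\theta=1$ than the planner can obtain at $\theta=5$. In this example the search rate is a more effective instrument than the thresholds.

3. At $\theta=0.5$, condition \eqref{e:active} fails. Here $N$ is not small compared with $\nu=59/3$, and the critical rate is too slow for selfish customers. This illustrates why Theorem~\ref{t:eq} restricts $N$.

\section{Conclusions and further research}
\label{sec:6}

We studied the choice of a constant search rate in the retrial queue of Wang, Liu and Zhao. In the observable case, with $\lambda<\mu$ and large rewards, the best rate jumps from the fastest available one to the stability boundary $\theta_c$ as the server's absences lengthen. Under the growth conditions of Theorems~\ref{t:eq} and~\ref{t:so}, the jump occurs on the scale $\nu/\log\nu$ for selfish customers and on the much smaller scale $\sqrt\nu$ for a planner. In the unobservable case the planner has no reason to slow down.

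We have not decided the boundary cases $y=\rho$ and $x=x_c(p)$. Nor have we treated the observable case with $\lambda\ge\mu$, or the equilibrium with $N$ of order $\nu$. Our welfare counts only the customers, as in \cite{WLZ}. It would be useful to include the value of the server's time away, to let the search rate depend on the orbit length, and to find how the constant $4\sqrt3$ changes under general service times.

\end{document}
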